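# Randomized Decentralized Optimization: Centralized Simulation and the Quadratic Price of Avoiding It

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods such as DAPG imitate a centralized algorithm, and they allow the local losses to be non-convex. We prove a converse for every problem defined by an $L$-smooth average of $M$-smooth, possibly non-convex losses on $\mathbb R^d$. Consider any connected network with $m$ agents and diameter $D$, and let $M\ge 2mL$. Suppose that a randomized algorithm uses $Q$ rounds and $N$ first-order queries per agent, at points of finite precision $b$. Then a centralized algorithm solves the same problem, with nearly the same success probability, using $\mathcal O(N)$ queries in
$$\mathcal O\big(1+Q/D+N\log(2N)\,m^2(db)^3(L/M)^2\big)$$
non-adaptive batches. Thus the centralized rate can only be beaten with local computation quadratic in $M/L$, up to a logarithm and factors polynomial in $m,d,b$. The exponent two is optimal. We construct smooth strongly convex problems with condition number $\kappa_g$ that a randomized algorithm solves in $3D$ rounds with $m(M/L)^2\,\mathrm{poly}(\kappa_g,\log(mM/L))$ queries per agent. With the same budget, centralized algorithms need $\Omega(\sqrt{\kappa_g})$ batches.

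## 1 Introduction

This paper studies a connected network of $m\geq2$ agents that jointly solve
$$\min_{x\in\mathbb R^d} f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x). \tag{1}$$
Agent $i$ has first-order access to $f_i$ only, and all agents know $r$. The average $f$ is $L$-smooth. Each $f_i$ is $M$-smooth and need not be convex.

Ye et al. [22] showed that this weak assumption on the local losses suffices for fast convergence. Let $f$ be $\mu$-strongly convex, let $r$ be convex, and put $\kappa_g=L/\mu$. Their method DAPG takes $\mathcal O(\sqrt{\kappa_g}\log\frac1\epsilon)$ iterations, and $M$ enters its communication cost only through a logarithm; see also [21]. The agents communicate until they nearly agree on $\nabla f$, and then take one step of a centralized method.

Is such imitation the best possible strategy? While a message crosses the network, an agent can evaluate many gradients of its own loss, adaptively and at random points. A method that imitates a centralized one makes no use of this adaptivity.

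The lower bounds that we know answer the question one function class at a time. Arjevani and Shamir [2] gave the odd and even terms of a chain function to two machines. Scaman et al. [15, 16] placed the two parts far apart in a network, and Lu and De Sa [13] treated non-convex objectives in a similar way. Recently, Kovalev et al. [9] and Yarmoshik and Klimenko [20] used expanders to show that a factor $\log(M/L)$ is necessary for strongly convex problems. These arguments start from an explicit chain in high dimension and restrict how iterates are formed. A separate literature studies how many batches of parallel queries a centralized method needs [14, 19, 4].

We connect the two questions by a general reduction, in the spirit of lifting theorems in communication complexity [7]. Our contributions are the following.

1. For $M\ge2mL$, we simulate every randomized decentralized algorithm with finite-precision queries by a centralized one (Theorem 1). The simulation keeps the objective and the dimension. It spends $\mathcal O(1)$ batches for every $D$ rounds, and one more for roughly every $(M/L)^2/(m^2d^3b^3)$ local queries. Hence any centralized lower bound on batches gives a trade-off between computation and communication on every network.

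2. When $M/L\ge Cm(db)^{3/2}\sqrt N$, the optimal number of rounds is $D$ times the optimal number of batches (Corollary 1). This holds up to an additive $2D$, a factor of about two in the query budget, and a small change in the success probability.

3. The quadratic dependence on $M/L$ is optimal, already for a subclass of smooth strongly convex problems (Theorem 2). On this subclass, randomization reduces the communication from $\Omega(D\sqrt{\kappa_g})$ to $3D$ rounds, for suitable polynomial values of $M/L$ and $N$.

## 2 Problem Set-up

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend at most on an error parameter $\beta\in(0,1)$.

### 2.1 Function Properties

**Smoothness.** A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^d$. The *jet* of $g$ at $x$ is the affine function $J_xg(y)=g(x)+\langle\nabla g(x),y-x\rangle$. A query to $g$ at $x$ returns $J_xg$.

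**Splittings.** An *$M$-splitting* of $f$ is a tuple $(f_1,\dots,f_m)$ of $M$-smooth functions with average $f$.

**Problems.** A *problem* is a class of $L$-smooth functions, together with a set of acceptable outputs for each member. Problem (1) with a given $r$ and accuracy is an example. Finding stationary points or saddle points of $f$ gives further examples.

**Precision.** All queries lie in a finite set $X\ni0$ with at least two points. We say that $X$ has precision $b$, an integer $b\ge1$, if the ratio of its largest to its smallest nonzero distance is at most $2^b$. Fixed-point vectors with $b_0$ bits per coordinate have $b=b_0+\mathcal O(\log 2d)$. Answers and all other computations are exact.

### 2.2 Decentralized Algorithms

An algorithm with $Q$ rounds has stages $0,\dots,Q$. In each stage, every agent makes adaptive queries to its own loss and performs arbitrary computations. Between stages, neighbors exchange arbitrary messages. The agents know the network and share random coins. We enforce query budgets on every sequence of answers, by stopping an agent's queries when its budget is spent.

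Let $Q_p(N)$ be the least number of rounds with which, using $N$ queries per agent, all outputs are acceptable with probability at least $p$. This must hold on every $M$-splitting of every member of the class.

The network enters our lower bounds only through the following fact.

**Proposition 1.** *Let $A$ and $B$ be sets of agents at distance $\Delta\ge1$, and fix the losses of all other agents. The queries of $A\cup B$ can be arranged in $\lfloor Q/\Delta\rfloor+2$ blocks, each belonging to a single side. In this order, the coins and the preceding answers determine the next query and whether a block has ended.*

### 2.3 Centralized Algorithms

A centralized algorithm queries $f$ itself, in *batches*. It chooses all points of a batch before it sees any of their answers. Let $T_p(N)$ be the least number of batches with which $N$ queries in total give success probability at least $p$.

The agents can all run such an algorithm and flood their local answers after each batch. Therefore
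$$Q_p(N)\le D\,T_p(N). \tag{2}$$

## 3 Centralized Simulation

### 3.1 Sketch of the Main Proof Techniques

We give a random smooth function $u$ to side $A$, and $f-u$ to side $B$. If each side alone sees only noise, the simulator can invent the answers of a block. It then queries $f$ once at all points of the block, to stay consistent with the other side. Zero-sum perturbations of local losses [5] and Gaussian process masks [8] are known tools for privacy.

There are two difficulties. First, independent noise at the points of $X$ would make the smoothness of $u$ exponential in $b$. We build a multiscale mask for which the cost is polynomial in both $b$ and $d$.

Second, a smooth mask leaks information, and many queries can remove it. We show that the leakage splits into orthogonal pieces whose total is linear in the number of queries. The simulator corrects for it by rejection sampling, whenever a small amount has accumulated. Drafting sequentially and verifying in parallel is an idea from speculative and parallel sampling [12, 1].

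### 3.2 Complexity Analysis

The first lemma provides the features from which the mask is built.

**Lemma 1.** *There are a finite-dimensional Euclidean space $\mathcal H$ and affine maps $\Phi_x:\mathbb R^d\to\mathcal H$, $x\in X$, with the following properties, where $\Gamma=Cd\sqrt b$.*

*(a) For all $x,y\in X$ and all unit vectors $e$,*
$$\|\Phi_x(y)-\Phi_y(y)\|\le\Gamma\|x-y\|^2,\qquad \|\partial_e\Phi_x-\partial_e\Phi_y\|\le\Gamma\|x-y\|.$$

*(b) Let $g$ be $L$-smooth with $J_0g=0$, and let $S\subseteq X$. Some $a\in\mathcal H$ satisfies $\langle a,\Phi_x\rangle=J_xg$ for all $x\in S$, and $\|a\|^2\le36L^2(b+2)|S|$.*

Fix sets $A$ and $B$ at distance $\Delta\geq1$, each with at least $\theta m$ agents. Suppose that together they make at most $n\geq1$ queries. Put $g=f-J_0f$ and draw $\xi\sim\mathcal N(0,\sigma^2I_{\mathcal H})$, independently of the coins. In the *masked experiment*, a query of agent $i$ at $x$ is answered by
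$$J_0f+\begin{cases}\frac m{|A|}\langle\xi,\Phi_x\rangle,& i\in A,\\[2pt] \frac m{|B|}\big(J_xg-\langle\xi,\Phi_x\rangle\big),& i\in B,\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{3}$$

**Lemma 2.** *Let $M\ge2L/\theta$ and $\sigma=\theta M/(Cd^{3/2}b)$, with $C$ large enough. With probability at least $1-\beta/2$ over $\xi$, the answers (3) are the jets on $X$ of an $M$-splitting of $f$.*

We use this $\sigma$ from now on. List the queries $x_1,x_2,\dots$ of $A\cup B$ as in Proposition 1. Let $\mathcal H_j$ be the span of the ranges of $\Phi_{x_1},\dots,\Phi_{x_j}$, and let $\mathcal K_j$ be the orthogonal complement of $\mathcal H_{j-1}$ in $\mathcal H_j$.

Let $a_j$ be the unique vector in $\mathcal H_j$ that reproduces the jets of $g$ at $x_1,\dots,x_j$, with $a_0=0$. Define
$$\alpha_j=a_j-a_{j-1},\qquad \zeta_j=\mathrm{Proj}_{\mathcal K_j}\xi,\qquad \zeta_j'=\alpha_j-\zeta_j .$$
We call $\zeta_j$ the *share* of $A$ and $\zeta'_j$ the share of $B$.

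**Lemma 3.** *In the masked experiment, the following statements hold.*

*(a) Each answer depends only on the shares of the querying side:*
$$\langle\xi,\Phi_{x_j}\rangle=\sum_{l\le j}\langle\zeta_l,\Phi_{x_j}\rangle,\qquad J_{x_j}g-\langle\xi,\Phi_{x_j}\rangle=\sum_{l\le j}\langle\zeta'_l,\Phi_{x_j}\rangle .$$

*(b) For fixed $f$, the coins and $\zeta_1,\dots,\zeta_{j-1}$ determine $x_j$, $\mathcal K_j$ and $\alpha_j$. Conditionally on them, $\zeta_j\sim\mathcal N(0,\sigma^2I_{\mathcal K_j})$.*

*(c) For every sequence of at most $n$ queries, $\alpha_j\in\mathcal K_j$ and $\sum_j\|\alpha_j\|^2\le36L^2(b+2)n$.*

To *draft* query $j$, the simulator draws the share of the querying side from $\mathcal N(0,\sigma^2I_{\mathcal K_j})$ and answers by Lemma 3(a). Within a block, this needs no new query to $f$. One later batch reveals the vectors $\alpha_j$, and hence the shares of the other side.

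Put $\delta_j=0$ for a query of $A$, and $\delta_j=\alpha_j/\sigma$ for a query of $B$. Under drafting, $\zeta_j$ has conditional mean $\sigma\delta_j$ instead of zero. By Lemma 3(c) and the choice of $\sigma$,
$$\sum_j\|\delta_j\|^2\le C_1\mathcal E,\qquad \mathcal E\triangleq n(db)^3\Big(\frac L{\theta M}\Big)^2, \tag{4}$$
where $C_1$ depends only on $\beta$. Algorithm 1 corrects this bias.

> **Algorithm 1** Simulation by drafting and rejection
>
> **Input:** a draft length $n_0$ and the threshold $v=1/(8\ln(4n/\beta))$.
>
> Query $f$ at $0$ and draw the coins. Repeat the following *trial* until the decentralized algorithm has finished.
>
> 1. Draft the next $n_0$ queries, stopping earlier if their block ends.
> 2. Query $f$ at the drafted points in one batch, and compute their $\alpha_j,\zeta_j,\zeta_j',\delta_j$.
> 3. Let $P$ be the longest prefix of the draft with $\sum_{j\in P}\|\delta_j\|^2\le v$. Put
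> $$\Lambda=\exp\sum_{j\in P}\Big(\tfrac12\|\delta_j\|^2-\langle\zeta_j,\delta_j\rangle/\sigma\Big).$$
> 4. With probability $\min\{1,\Lambda/3\}$, accept $P$ and discard the remaining shares. Otherwise discard the whole draft and rewind.
> 5. If $P$ was accepted and is a proper prefix, answer one more query $j$ with a fresh $\zeta_j\sim\mathcal N(0,\sigma^2I_{\mathcal K_j})$. Its $\alpha_j$ is known from Step 2.

The queries settled by an accepted trial form a *segment*. Every segment contains at least one query.

**Lemma 4.** *Given any accepted history, a trial is accepted with probability at least $1/4$. The law of the next segment is within total variation $\beta/(4n)$ of its conditional law in the masked experiment.*

These lemmas give our main result.

**Theorem 1 (Main Theorem).** *Let $X$ have precision $b$. Let $A,B$ be sets of at least $\theta m$ agents at distance $\Delta\ge1$, and let $M\ge2L/\theta$. Consider a randomized decentralized algorithm with $Q$ rounds in which $A\cup B$ makes at most $n$ queries, and define $\mathcal E$ by (4).*

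*There is a randomized centralized algorithm with the following property. For every $L$-smooth $f$, its output is within total variation $\beta$ of the joint output of the agents on a suitable random $M$-splitting of $f$, drawn independently of their coins. Its cost is as follows.*

*(i) In general, it uses at most $Cn$ queries in at most $C\big(1+Q/\Delta+\mathcal E\log(2n)\big)$ batches.*

*(ii) If $\mathcal E\le c$, then $n+1$ queries in $\lfloor Q/\Delta\rfloor+2$ batches suffice.*

*Proof.* Conditioning $\xi$ on the event of Lemma 2 changes the masked experiment by at most $\beta/2$ in total variation. It therefore suffices to simulate that experiment within $\beta/2$. Put $R_0=\lfloor Q/\Delta\rfloor+2$.

For (ii), query $f$ at $0$ and draft each block in full. After every block but the last, query $f$ at its points. For fixed $f$, the outputs are the same function of the coins and the $\zeta_j$ as in the masked experiment. By Lemma 3(b), the chain rule and (4), the Kullback–Leibler divergence between the two laws is
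$$\tfrac12\,\mathbb E\sum_j\|\delta_j\|^2\le C_1\mathcal E/2.$$
Pinsker's inequality gives total variation at most $\beta/2$ when $C_1\mathcal E\le\beta^2$.

For (i), run Algorithm 1 with
$$R=\min\{n,\lceil R_0+C_1\mathcal E/v\rceil\},\qquad n_0=\lceil n/R\rceil .$$
Each segment finishes a block, contains $n_0$ queries, or contributes more than $v$ to the sum in (4). So the number of segments is at most
$$\min\{n,\;R_0+n/n_0+C_1\mathcal E/v\}\le2R.$$

Apply Lemma 4 to one segment after another. The accepted run is then within $\beta/4$ of the masked experiment, and the expected number of trials is at most $8R$. We abort if more than $32R/\beta$ trials are needed. By Markov's inequality, this costs at most $\beta/4$ more. Each trial uses one batch of at most $n_0\le2n/R$ queries, which gives both bounds. $\square$

Take $A$ and $B$ to be single agents at distance $D$, so that $\theta=1/m$ and $n=2N$. Together with (2), this gives the following.

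**Corollary 1.** *Let $X$ have precision $b$, and let $M\ge2mL$. For every problem and every connected network,*
$$T_{p-\beta}(CN)\le C\Big(1+\frac{Q_p(N)}D+N\log(2N)\,m^2(db)^3\frac{L^2}{M^2}\Big). \tag{5}$$
*If $M/L\ge Cm(db)^{3/2}\sqrt N$, then*
$$D\big(T_{p-\beta}(2N+1)-2\big)\le Q_p(N)\le D\,T_p(N). \tag{6}$$

**Remark 1.** Fix the network and the dimension, and let $M/L$ grow. Any family of methods with $Nb^3=o((M/L)^2)$ eventually falls under (6). Its adaptive local steps can then be replaced by parallel queries to $f$.

**Remark 2.** If a gossip matrix has spectral gap $\gamma$, then $D=\mathcal O(\log m/\sqrt\gamma)$ [3]. The subdivided expanders used in [9] have gap $\Theta(\gamma)$ and $D=\Omega(\log(m\sqrt\gamma)/\sqrt\gamma)$. Take $m\approx\sqrt{M/L}$ and $M/L\ge(2dbN/\gamma)^C$. Then (6) charges $\Omega(\log(M/L)/\sqrt\gamma)$ rounds for every batch beyond the first two. In this regime, the cost per iteration of DAPG is necessary for every problem.

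Since the simulation keeps the dimension, it also applies where long coordinate chains do not exist. The next result parallels the bound for distributed selection in [10].

**Corollary 2.** *Let $d=1$, $\epsilon=2^{-b}$ and $X=\epsilon\mathbb Z\cap[-1,1]$. Consider functions with $\frac12\le f''\le\frac32$ and a minimizer in $[-1,1]$. Allow one query per agent per stage. If $b\ge C\log(2D)$ and $M\ge Cm^{3/2}b^2$, then locating the minimizer within $\epsilon$ with probability $2/3$ takes $\Theta\big(D\log(1/\epsilon)/\log(2D)\big)$ rounds.*

## 4 A Matching Example

We now show that the last term of (5) has the correct power of $M/L$.

**Construction.** Let $k,K\ge2$ and $s\ge C\log(kK)$ be integers. Put
$$\tau=\frac1{4k},\qquad \mu=\frac1{8k^2},\qquad d_0=256k^3s,\qquad q=k(s+kd_0),\qquad \ell=320qs.$$

The first ingredient is a chain with a dead zone, as in [18]. Let $w=(w_1,\dots,w_k)\in\{\pm1\}^{kd_0}$. For $y=(y_1,\dots,y_k)\in\mathbb R^{kd_0}$, set $t_0=1$ and $t_j=\langle w_j,y_j\rangle/d_0$, and define
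$$H_w(y)=d_0\sum_{j=1}^k(t_{j-1}-t_j-\tau)_+^2+\frac\mu2\|y\|^2 .$$
This function is $9$-smooth and $\mu$-strongly convex.

The second ingredient is a table that stores $w$. It has an entry $(j,z)$ for each $1\leq j\le k$ and $z\in\{\pm1\}^s$. The entry holds a pointer $\pi_j(z)$, where $\pi_j$ is a permutation of $\{\pm1\}^s$, and a label in $\{\pm1\}^{kd_0}$. A *path* consists of entries $(1,z_1),\dots,(k,z_k)$ with $z_{j+1}=\pi_j(z_j)$. We require that the coordinatewise product of the labels on every path equals $w$.

View the table as a string $\chi:I\to\{\pm1\}$. The paths partition $I$ into $2^s$ sets of size $q$. For a tuple $a$ of indices, let $\chi(a)$ be the product of their signs.

Let $d_1=\ell\lceil\log_2|I|\rceil+2$, and fix distinct nonzero points $x_a\in\{0,1\}^{d_1}$ for $a\in I\cup I^\ell$. Fix a smooth function $\psi$ supported in the open ball of radius $1/2$, with $\psi(0)=1$ and $\|\nabla^2\psi\|\le C_0$. Here $C_0\ge3$ is an absolute constant. The class $\mathcal F$ consists of the functions
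$$f(x,y)=C_0\|x\|^2+\sum_{a\in I\cup I^\ell}\chi(a)\,\psi(x-x_a)+H_w(y)$$
for all $w$ and all valid tables.

These functions are $\mu$-strongly convex and $L$-smooth, with $L=3C_0$. Their minimizer is $(0,\arg\min H_w)$. The dimension is $d=d_1+kd_0\le(ks)^{C}$, and $\kappa_g=\Theta(k^2)$. We set $M=KL$ and $G=Md_1$. The assumption on $s$ ensures $G\le2^s$.

The task is to find a point at which $f-\min f\le1$. The query set is any finite $X$ with $\{0,1\}^d\subseteq X\subseteq[-1,1]^d$.

**Analysis.** A centralized algorithm must follow either the chain or a path, and both take $k$ batches.

**Lemma 5.** *A randomized centralized algorithm with at most $2^{s/3}$ queries in fewer than $k$ batches succeeds with probability at most $1/10$ on some $f\in\mathcal F$.*

In a network, the loss of some agent must be correlated with the signs $\chi(a)$. That agent can follow a path without communicating. We use a variant of Levin's isolation argument for the XOR lemma; see [6].

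**Lemma 6.** *Let $F:I^\ell\to[-G,G]$ satisfy $\mathbb E[F\chi]\ge1$ under the uniform distribution. For a prefix $a\in I^j$, put $V(a)=\mathbb E[F\chi\mid a]$. Call $a$ $\nu$-good if $V(a,\iota)\ge\nu/2$ for all but a fraction $1/(20q)$ of the indices $\iota\in I$. There are $0\leq j<\ell$ and a power of two $\nu\in[1/2,G]$ such that a uniform $a\in I^j$ is $\nu$-good with probability at least $1/(16(s+2)\nu^2)$.*

**Theorem 2.** *For the class $\mathcal F$ with $M=KL$, the following statements hold on every connected network.*

*(i) A randomized decentralized algorithm finds the minimizer with probability at least $4/5$. It uses $3D$ rounds and at most $mK^2(ks)^C$ queries per agent.*

*(ii) $T_{1/2}(2^{s/3})\ge k$.*

*(iii) If $K\ge2mk$, every deterministic decentralized algorithm with at most $2^{s/3-1}$ queries per agent needs at least $(k-1)D$ rounds.*

*Proof.* (i) Agent $i$ can evaluate
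$$F_i(a)=f_i(x_a,0)-J_0f_i(x_a,0)-C_0\|x_a\|^2 .$$
We have $|F_i|\le G$ and $\frac1m\sum_iF_i=\chi$. Hence some $F_i$ satisfies the hypothesis of Lemma 6.

The shared coins select a uniform starting point $z_1$. For every pair $(j,\nu)$ in the range of Lemma 6, they also select $\lceil64(s+2)\nu^2\rceil$ prefixes in $I^j$ and $\lceil8(G/\nu)^2\ln(40q)\rceil$ suffixes in $I^{\ell-j-1}$. All choices are uniform and independent. The algorithm has three steps, each ending with $D$ rounds of flooding.

1. The agents evaluate $F_i$ at every index that occurs in a sampled prefix or suffix. By averaging, they learn $\chi$ at these indices.
2. For each sampled prefix $a$, each agent walks through the table from $z_1$. It guesses each required bit $\chi(\iota)$ as the sign of the average of $\chi(a)\chi(a')F_i(a,\iota,a')$ over the corresponding suffixes $a'$. It announces every resulting candidate path, with the guessed contents.
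3. The agents evaluate $F_i$ at all indices of all candidates and check the guesses. They multiply the labels of a correct candidate to obtain $w$, and output the minimizer.

Consider the agent above and the pair $(j,\nu)$ given by Lemma 6. Except with probability $e^{-4}$, some sampled prefix is $\nu$-good. Let $a$ be the first one. Except with probability $1/20$, all $q$ indices of the true path from $z_1$ satisfy $V(a,\iota)\ge\nu/2$.

The average in Step 2 has expectation $\chi(\iota)V(a,\iota)$. By Hoeffding's inequality, its sign is correct at all these indices, except with probability $1/20$. The walk then follows the true path. The total failure probability is below $1/5$.

For each $(j,\nu)$, the number of prefixes times the number of suffixes is $\mathcal O(sG^2\log q)$. So Steps 1 and 2 use $K^2(ks)^C$ queries per agent, and Step 3 uses $mK^2(ks)^C$.

(ii) This follows from Lemma 5.

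(iii) Suppose that $Q<(k-1)D$. Let $A$ and $B$ be single agents at distance $D$, and give the zero loss to all others. Proposition 1 yields blocks $1,\dots,k'$ with $k'\le k$.

Fix $g_0\in\mathcal F$. After block $t<k'$, query $f$ at its points and choose $g_t\in\mathcal F$ consistent with all answers from $f$ so far. Put $g_{k'}=f$, and define
$$u_A=\sum_{t\text{ a block of }B}(g_t-g_{t-1}),\qquad u_B=g_0+\sum_{t\text{ a block of }A}(g_t-g_{t-1}).$$
The losses $mu_A$ and $mu_B$ give a $2mkL$-splitting of $f$.

At a query of block $t$, every term with index above $t$ has zero jet, and term $t$ belongs to the other side. So the answer can be computed from $g_0,\dots,g_{t-1}$. The algorithm is deterministic, so this reproduces its run on a valid splitting. We obtain a centralized algorithm that always succeeds with at most $2^{s/3}$ queries in fewer than $k$ batches. This contradicts Lemma 5. $\square$

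**Remark 3.** Fix the network and a large $k$. Take $X=\{0,1\}^d$ and $s=\lceil C\log K\rceil$, and let $K\to\infty$. Then $d$ and $b$ are polylogarithmic in $K$, while $N=K^{2+o(1)}$ and $Q=3D$. With $p=4/5$ and $\beta=1/10$, the left side of (5) is at least $k$. Thus (5) becomes false if $(L/M)^2$ is replaced by any higher power, whatever polynomial in $m,d,b$ and $\log N$ multiplies it. For the same reason, $\sqrt N$ in the condition for (6) cannot be replaced by a smaller power of $N$.

## 5 Conclusion

With non-convex local losses, finite-precision queries and $M\ge2mL$, a randomized network can beat centralized simulation only through local computation of order $(M/L)^2$. This holds up to a logarithm and factors polynomial in $m,d,b$, and the exponent two is attained on a specially constructed strongly convex class.

We do not claim that the powers of $m$, $d$ and $b$ are optimal. The simulation theorem does not cover queries of unlimited precision, or problems whose local losses are promised to be convex.

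## A Proof of Proposition 1

For $j=0,\dots,\lfloor Q/\Delta\rfloor+1$, consider the stages in $[(j-1)\Delta,(j+1)\Delta)$. Block $j$ contains the queries made in these stages by $A$ if $j$ is even, and by $B$ if $j$ is odd. Every query of $A\cup B$ lies in exactly one block. Order each block by stage, then by agent, then by the agent's own order.

An action in block $j$ can depend on answers to the other side only from stages before $j\Delta$. Those answers lie in earlier blocks. The answers to its own side on which it can depend also precede it. $\square$

## B A Known Extension Lemma

We use the dimension-free Whitney extension theorem of Wells [17] and Le Gruyer [11], in the following form.

**Lemma 7.** *Let $P_x$, $x\in X$, be affine functions with $|P_x(y)-P_y(y)|\le\Lambda_0\|x-y\|^2$ and $\|\nabla P_x-\nabla P_y\|\le\Lambda_0\|x-y\|$ for all $x,y\in X$. Then some $5\Lambda_0$-smooth function $u$ on $\mathbb R^d$ has $J_xu=P_x$ for all $x\in X$.*

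## C Proofs of the Core Lemmas

### C.1 Proof of Lemma 1

Let $\eta$ be the smallest distance in $X$, and put $\rho_k=2^{k-1}\eta$ for $0\le k\le b+2$. For each $k$, we choose a measure $\lambda_k$ and a smooth function $\varphi_k$, compactly supported in the open ball of radius $\rho_k$. They will have three properties.

1. $\int\varphi_k(x-z)\,d\lambda_k(z)=1$ for all $x$ in a neighborhood of $X$.
2. Every open ball of radius $\rho_k$ has $\lambda_k$-measure at most one.
3. For every $x$ and $j\le2$, each $j$-th derivative of $\varphi_k(x-\cdot)$ along unit vectors has $L^2(\lambda_k)$-norm at most $C(\sqrt d/\rho_k)^j$.

Let $\lambda_0$ be the counting measure on $X$, and let $\lambda_{b+2}$ be the unit mass at $0$. At these two levels, rescale a fixed radial bump that equals one on the ball of radius $2/3$. The properties hold because $\rho_0=\eta/2$ and $\rho_{b+2}\ge2\operatorname{diam}X$.

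At the other levels, let $\lambda_k$ be Lebesgue measure, normalized so that a ball of radius $\rho_k$ has measure one. Take a smooth $\omega$ with values in $[0,1]$, equal to one on $[0,1-\frac1{2d}]$ and supported in $[0,1)$, such that $|\omega^{(j)}|\le Cd^j$ for $j\leq2$. Let $\varphi_k(x)$ be $\omega(\|x\|/\rho_k)$ divided by its integral. That integral is at least $(1-\frac1{2d})^d\ge\frac12$.

Only property 3 needs checking. With $\hat x=x/\|x\|$, we have $\partial_e\omega(\|x\|)=\omega'\langle e,\hat x\rangle$ and
$$\partial_e\partial_{e'}\omega(\|x\|)=\omega''\langle e,\hat x\rangle\langle e',\hat x\rangle+\frac{\omega'}{\|x\|}\big(\langle e,e'\rangle-\langle e,\hat x\rangle\langle e',\hat x\rangle\big).$$
Both vanish for $\|x\|<1/2$. On the sphere, $\mathbb E\langle e,\hat x\rangle^2=1/d$ and $\mathbb E\langle e,\hat x\rangle^4\le3/d^2$. So their $L^2$-norms are at most $C\sqrt d$ and $Cd$, as required.

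Define a smooth map $\Phi$ from $\mathbb R^d$ to $\bigoplus_{k=0}^{b+1}L^2(\lambda_k\times\lambda_{k+1};\mathbb R^{d+1})$ by
$$\Phi(x)(k,z,z')=\rho_k^2\,\varphi_k(x-z)\,\varphi_{k+1}(x-z')\Big(1,\frac{x-z}{\rho_k}\Big).$$
By the product rule and property 3, each component of $\partial_e\partial_{e'}\Phi$ has norm at most $Cd$. Hence $\|\partial_e\partial_{e'}\Phi\|\le Cd\sqrt b$. Put $\Phi_x=J_x\Phi$, and let $\mathcal H$ be the span of the ranges of these maps over $x\in X$. Taylor's theorem gives (a).

For (b), call $(k,z,z')$ *active* if some $x\in S$ has $\|x-z\|<\rho_k$ and $\|x-z'\|<\rho_{k+1}$. On active triples, put
$$a(k,z,z')=\Big(\frac{g(z)-J_{z'}g(z)}{\rho_k^2},\ \frac{\nabla g(z)-\nabla g(z')}{\rho_k}\Big),$$
and put $a=0$ elsewhere. Active triples have $\|z-z'\|\le3\rho_k$, so $\|a(k,z,z')\|\le6L$. By property 2, they have measure at most $|S|$ at each level. Thus $\|a\|^2\le36L^2(b+2)|S|$.

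Let $P_k(y)=\int\varphi_k(y-z)J_zg(y)\,d\lambda_k(z)$. For $y$ close to a point $x\in S$, the function $\Phi(y)$ is supported on active triples. Property 1 then gives
$$\langle a,\Phi(y)\rangle=\sum_{k=0}^{b+1}\big(P_k(y)-P_{k+1}(y)\big)=J_xg(y)-J_0g(y)=J_xg(y).$$
Take jets at $x$, and project $a$ onto $\mathcal H$. $\square$

### C.2 Proof of Lemma 2

Put $P_x=\langle\xi,\Phi_x\rangle$. By Lemma 1(a), for $x\neq y$ the variables
$$\frac{P_x(y)-P_y(y)}{\|x-y\|^2}\qquad\text{and}\qquad\frac{\langle e,\nabla P_x-\nabla P_y\rangle}{\|x-y\|}$$
are centered Gaussians with standard deviation at most $\sigma\Gamma$.

Volume bounds give $|X|\le(2^{b+1}+1)^d$, and a $\frac12$-net of the unit sphere with at most $5^d$ points. By a union bound, the hypothesis of Lemma 7 holds with $\Lambda_0=C\sigma\Gamma\sqrt{db}$, except with probability $\beta/2$.

Our choice of $\sigma$ makes the extension $u$ a $(\theta M/2)$-smooth function. Since $L\le\theta M/2$, both $\frac m{|A|}u$ and $\frac m{|B|}(g-u)$ are $M$-smooth. The losses in (3) average to $J_0f+g=f$. $\square$

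### C.3 Proof of Lemma 3

The vector $a_j$ exists: project the vector of Lemma 1(b) onto $\mathcal H_j$. It is unique by the definition of $\mathcal H_j$. Its projection onto $\mathcal H_{j-1}$ reproduces the earlier jets, so it equals $a_{j-1}$. Hence $\alpha_j\in\mathcal K_j$, and $\sum_{l\le j}\|\alpha_l\|^2=\|a_j\|^2$. This proves (c).

Part (a) holds because the range of $\Phi_{x_j}$ lies in $\mathcal H_j=\bigoplus_{l\le j}\mathcal K_l$. Together with Proposition 1, it gives the first claim of (b).

For the second claim, we show by induction that, given the coins and $\zeta_1,\dots,\zeta_{j-1}$, the component of $\xi$ in $\mathcal H_{j-1}^\perp$ is $\mathcal N(0,\sigma^2I)$. Under this conditioning, $\mathcal K_j$ is a fixed subspace of $\mathcal H_{j-1}^\perp$. The components in $\mathcal K_j$ and in $\mathcal H_j^\perp$ are therefore independent centered isotropic Gaussians. This gives both the claim and the induction step. $\square$

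### C.4 Proof of Lemma 4

By Lemma 3(b), $\delta_{j+1}$ is determined by the shares up to $j$. So the end of $P$ is a bounded stopping time. Let $\mathbb P$ and $\mathbb P'$ be the laws of this stopped prefix under the masked experiment and under drafting. Multiplying the Gaussian density ratios gives $d\mathbb P/d\mathbb P'=\Lambda$.

Under $\mathbb P$, the sum $Y=-\sum_{j\in P}\langle\zeta_j,\delta_j\rangle/\sigma$ is a martingale with conditionally Gaussian increments. Their variances add up to at most $v\le1$, so $\mathbb Ee^{tY}\le e^{t^2v/2}$. Therefore
$$\mathbb P(\Lambda>3)\le\mathbb P(Y>1/2)\le e^{-1/(8v)}=\beta/(4n).$$

Consider the measure $\min\{\Lambda,3\}\,d\mathbb P'=\min\{1,3/\Lambda\}\,d\mathbb P$. Its mass $Z$ lies in $[1-\beta/(4n),1]$. A trial is accepted with probability $Z/3\ge1/4$.

The law of an accepted prefix is this measure divided by $Z$. Both that law and $\mathbb P$ dominate the measure, so their distance is at most $1-Z$. Step 5 uses the exact conditional law and adds no error. $\square$

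### C.5 Proof of Lemma 5

Draw $w$, the permutations and the labels uniformly, subject to the product rule. Fix the coins. An answer depends on the jet of $H_w$ and on at most $\ell$ table entries, whose addresses are determined by the query. We reveal all of these to the algorithm.

Define a *reference run* in which all labels are independent and uniform, and batch $j$ sees only the first $j$ terms of the sum in $H_w$. Any $k-1$ labels of a true path are independent and uniform. Also, the terms beyond $j$ vanish near any point with $|t_l|<\tau/2$ for all $l\ge j$. So the two runs can be coupled to agree, unless one of the following occurs in the reference run:

- (E1) all $k$ entries of some path are read;
- (E2) a query of some batch $j$ has $|t_l|\ge\tau/2$ for some $l\ge j$.

At most $n'=\ell2^{s/3}$ entries are read. Reveal their pointers one at a time. With probability at least $1-2n'^2/2^s$, no new pointer leads to an entry requested in the same or an earlier batch. In that case, consecutive entries of a path are first read in strictly increasing batches, which rules out (E1).

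If $y$ is independent of $w_l$ and $\|y\|^2\le2kd_0$, Hoeffding's inequality gives
$$\Pr(|t_l|\ge\tau/2)\le2\exp\big(-d_0\tau^2/(16k)\big)=2e^{-s}. \tag{7}$$
In the reference run, the queries of batch $j$ are independent of $w_j,\dots,w_k$. Hence (E2) has probability at most $2k2^{s/3}e^{-s}$.

An acceptable output satisfies $H_w(y)\le H_w(w)+1\le d_0/(8k)$, and so $\|y\|^2\le2kd_0$. It also has $t_k\ge\tau/2$. Otherwise $\sum_j(t_{j-1}-t_j-\tau)\ge1/2$, which gives $H_w(y)\ge d_0/(4k)$.

The reference output is independent of $w_k$, so (7) applies to it. In total, the success probability is at most
$$2\ell^22^{-s/3}+2(k2^{s/3}+1)e^{-s}\le1/10. \qquad\square$$

### C.6 Proof of Lemma 6

Put $\varepsilon=1/(20q)$ and $P_j=\mathbb E_{a\in I^j}V(a)_+^2$. By Jensen's inequality,
$$1\le P_0\le\dots\le P_\ell\le G^2\le4^s.$$
Since $(1+\varepsilon/8)^\ell\ge4^s$, some $j<\ell$ has $P_{j+1}\le(1+\varepsilon/8)P_j$.

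For $V>0$ and real $V'$, one has
$$(V')_+^2\ge V^2+2V(V'-V)+\tfrac14V^2\,\mathbf 1\{V'<V/2\}.$$
Let $\mathrm{bad}(a)$ be the fraction of indices $\iota$ with $V(a,\iota)<V(a)/2$. The mean of $V(a,\iota)$ over $\iota$ is $V(a)$, so averaging gives
$$\mathbb E\big[V(a)_+^2\,\mathrm{bad}(a)\big]\le4(P_{j+1}-P_j)\le\varepsilon P_j/2 .$$

Thus prefixes with $\mathrm{bad}(a)\le\varepsilon$ contribute at least $P_j/2\ge1/2$ to $P_j$. Those with $V(a)<1/2$ contribute at most $1/4$. The others fall into at most $s+2$ dyadic ranges $V(a)\in[\nu,2\nu)$, and one range contributes at least $1/(4(s+2))$. Its prefixes are $\nu$-good and have probability at least $1/(16(s+2)\nu^2)$. $\square$

## D Proof of Corollary 2

For the upper bound, the agents query $D$ grid points that divide the current interval into nearly equal parts, and then flood the answers. The signs of $f'$ select one of the $D+1$ parts. This takes $\mathcal O(D)$ rounds and is repeated $\mathcal O(b/\log(2D))$ times.

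For the lower bound, we may assume $Q\le Db$. Theorem 1(ii) then applies to two agents at distance $D$, with $n=2(Q+1)$, precision $b+1$ and $\beta=1/6$. It gives a centralized algorithm with success probability at least $1/2$, using $T=\lfloor Q/D\rfloor+2$ batches and $n'\le2DT$ queries.

Take a smooth $\psi$ supported in $(-1,1)$, with $\psi(t)=t$ for $|t|\le1/2$. Fix $0<\rho\le1/4$ with $\rho|\psi''|\le1/2$, and let $k=\Theta(b)$ be the largest integer with $\rho^k>\epsilon$. For signs $w_0,\dots,w_{k-1}$, put $z_0=0$ and $z_{j+1}=z_j+w_j\rho^{j+1}$. Define
$$f(x)=\frac{x^2}2-\sum_{j<k}w_j\rho^{2j+1}\psi\Big(\frac{x-z_j}{\rho^j}\Big).$$

The intervals $I_j=(z_j-\rho^j,z_j+\rho^j)$ are nested, and term $j$ is affine on $I_{j+1}$. Hence $\frac12\le f''\le\frac32$, and the minimizer is $z_k$. Different prefixes $w_0,\dots,w_{j-1}$ give disjoint intervals $I_j$. In particular, a correct output identifies all the signs.

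Call the largest $j$ with $x\in I_j$ the *level* of $x$, and give $\pm1$ level zero. The answer at a point of level $j$ depends only on the signs with index at most $j$.

Fix coins for which at least half of the sign strings are identified. After each batch, record the position of the first query of highest level so far, that level $j$, and the sign $w_j$ if $j<k$. These records determine the whole run. Positions and levels are nondecreasing, so
$$2^{k-1}\le2^T\binom{n'+T}T\binom{k+T}T\le\big(8e(2D+1)\big)^T(4/3)^k .$$
Thus $T=\Omega(b/\log(2D))$. The bound follows from $Q\ge D(T-2)$ and $b\ge C\log(2D)$. $\square$
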